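# Dueling Bandits over Linear Rankers: A Dichotomy of Ranking Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of dueling bandits gradient descent and its descendants require a concave utility, which a linear ranker does not have. We study what duels can achieve for actual linear rankers. In our model, relevance is linear in $d$ features, and queries of $n$ documents come from an unknown distribution. Utility is relevance weighted by non-constant discounts $\lambda_1\ge\dots\ge\lambda_n$. The learner sees only the outcomes of duels, generated through a known link. We prove that exactly two cases occur as $d$ grows. If $\lambda_k-\lambda_{n+1-k}$ is affine in $k$, the minimax regret is $T^{1-\Theta(1/\sqrt d)}$. For all other discounts it is $T^{1-\Theta(1/d)}$, as for exhaustive search over rankers. The constants in the exponents are absolute, while the prefactors of the lower bounds depend on the dimension, the discounts and the link. All discounts fall into the first case when $n\le3$, and DCG falls into the second as soon as $n\ge4$. The dichotomy extends to dynamic regret when preferences and queries drift, and our upper bounds need no knowledge of the drift.

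**Keywords:** Online learning to rank · Dueling bandits · Minimax regret · Non-stationary environments.

## 1 Introduction

Search engines and recommender systems order their results with parameterized models, and online learning to rank (OL2R) tunes these models while they serve users. The dueling bandits formulation [21] asks very little of the system: in each round two rankers are compared, and the learner is told which one won. Dueling bandits gradient descent (DBGD) attains regret $O(T^{3/4})$ from this feedback. Lu et al. [14] extended it to drifting preferences and gave a dynamic regret bound of $O(T^{3/4}\sqrt{1+C_T})$, where $C_T$ is the path length of the optimal rankers.

These analyses rely on the utility being concave in the parameters. Oosterhuis and de Rijke [17] pointed out that the assumption fails for linear rankers, whose output is invariant under scaling, and they called for a theory that applies to real ranking models. Their observation leaves open what the best dueling algorithm can do. There is some reason for hope. If relevance is linear, preferences have only $d$ parameters, and moving a ranker straight towards the optimum never lowers its utility.

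We show that the answer depends on the ranking metric through one algebraic condition. Call the discounts *balanced* if $\lambda_k-\lambda_{n+1-k}$ is affine in $k$. Assume linear relevance, a known link, an unknown query distribution and duel feedback only. Let $V$ bound the total drift of the preferences and of the query distribution. For $d\ge16$, up to factors independent of $T$ and $V$, the minimax dynamic regret is

$$T\Big(\frac{1+V}{T}\Big)^{\Theta(1/d_\lambda)},\qquad d_\lambda=\begin{cases}\sqrt d&\text{if }\lambda\text{ is balanced},\\ d&\text{otherwise.}\end{cases}\tag{1}$$

Our main result is the lower bound in the unbalanced case. It gives regret $\Omega(T^{1-18/(d+34)})$ for DCG with only four documents per query, even in a stationary environment. In particular, no dueling algorithm attains $T^{3/4}$ once $d\ge39$. The difficulty is that four documents probe only three directions of the parameter space. A query that rewards the optimal ranker therefore also rewards many distant rankers, and these reveal where the optimum lies. We erase this trace with queries whose feature differences are almost linearly dependent. They act like a pair of documents with a weight of either sign.

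This construction is unavailable exactly for balanced discounts. For those we give an algorithm that duels rankers against their reversals and attains the faster rate. A meta algorithm adapts it to unknown drift.

## 2 Related Work

Dueling bandits with concave utilities have been studied in stationary [12, 18, 21] and changing environments [14, 15]. Our lower bounds do not contradict results for concave utilities. Without concavity, Sharma et al. [19] obtain regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ for Lipschitz dueling bandits of zooming dimension $d_z$. Lower bounds of this form hide a small peak in an arbitrary Lipschitz function [11]. We use the same testing argument, and our contribution is to realize such a peak with four documents and linear relevance.

With two documents per query, evaluating a ranker is a correlational statistical query. Feldman [9] proved superpolynomial lower bounds for such queries by letting the distribution depend on the target. Our Theorem 2 combines this idea with a hidden direction and a polynomial lifting, as used by Diakonikolas and Kane [7].

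Square-root exponents obtained from random restrictions or reweightings appear in the work of Lovett [13], Barak et al. [4], and Alman et al. [2]. Our search follows this line, but it has to reweight a signed measure that is accessible only through linear rankers. We also borrow nonnegative certificates of suboptimality [8], the normalized perceptron step [5], and bandit-over-bandit tuning [6].

Methods that inspect document features or individual clicks, such as PDGD [16] and document space projection [20], lie outside our feedback model. The distinction matters. A learner that sees the documents and a noisy utility of the displayed list faces a linear bandit, with stationary regret $\tilde O(d\sqrt T)$ [1].

## 3 Problem Setup

Let $d\ge3$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A query consists of $n$ documents $x_1,\dots,x_n$ in the unit ball. A ranker $w\in\mathbb S$ sorts them by decreasing $\langle w,x_i\rangle$, breaking ties uniformly at random, and produces a permutation $\pi_w$. A nonzero vector stands for its normalization. The metric is given by known discounts $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\sum_k\lambda_k=1$ and $\lambda_1>\lambda_n$.

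The environment fixes in advance a vector $w_t^*\in\mathbb S$ and a query distribution $P_t$ for every round $t\le T$. A document has relevance $r_t(x)=(1+\langle w_t^*,x\rangle)/2$, and a ranker has utility

$$v_t(w)=\mathbb E_{P_t}\sum_{k=1}^n\lambda_k\,r_t(x_{\pi_w(k)})\in[0,1].$$

This is maximized by $w_t^*$ and minimized by $-w_t^*$. We write $\operatorname{gap}_t(w)=v_t(w_t^*)-v_t(w)$.

In round $t$ the learner chooses $w_t,w_t'$ and observes only the winner, where

$$\Pr(w_t\succ w_t')=\sigma\big(v_t(w_t)-v_t(w_t')\big).$$

The link $\sigma$ is known. It satisfies $\sigma(x)=1-\sigma(-x)$ and $\sigma(1)<1$, and it has a continuous positive derivative on $[-1,1]$. The sigmoid is an example. As in [14], the dynamic regret is

$$\mathrm{DR}(T)=\sum_{t=1}^T\big(\sigma(\operatorname{gap}_t(w_t))+\sigma(\operatorname{gap}_t(w_t'))-1\big).$$

It equals the sum of the gaps up to factors depending on $\sigma$. We measure drift by

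$$V_T=\sum_{t=2}^T\big(\|w_t^*-w_{t-1}^*\|+\mathrm{TV}(P_t,P_{t-1})\big),$$

which is the path length $C_T$ when the query distribution is fixed. For $0\le V\le T$, let $R(T,V)$ be the minimax expected dynamic regret over environments with $V_T\le V$.

The discounts are **balanced** if, for some $\beta$,

$$\lambda_k-\lambda_{n+1-k}=\beta(n+1-2k),\qquad k=1,\dots,n.\tag{2}$$

With $\Delta_k=\lambda_k-\lambda_{k+1}$, this says that $\Delta_k+\Delta_{n-k}$ does not depend on $k$. Up to normalization, we have the following examples.

- All discounts are balanced when $n\le3$. Linear discounts are balanced for every $n$.
- Precision at one is unbalanced for $n\ge4$. So is DCG, with $\lambda_k=1/\log_2(k+1)$, because its $\Delta_k$ is strictly convex.
- DCG@10 remains unbalanced for $n\ge11$, because $\Delta_3+\Delta_{n-3}<0.36<\Delta_1$.

## 4 Method

We begin with the limits that apply to every method. We then describe a search procedure, and the expert and meta algorithms built on it.

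### 4.1 Limits of Duels

**Theorem 1.** *Let $d\ge3$ and let $\lambda$ be unbalanced. There is $c=c(d,\lambda,\sigma)>0$ such that, for all $T\ge1$ and $0\le V\le T$,*

$$R(T,V)\ge c\,T\Big(\frac{1+V}{T}\Big)^{18/(d+34)}.$$

**Theorem 2.** *Let $d\ge16$ and let $\lambda$ be balanced or unbalanced. There is $c=c(d,\lambda,\sigma)>0$ such that, for all $T\ge1$ and $0\le V\le T$,*

$$R(T,V)\ge c\,T\Big(\frac{1+V}{T}\Big)^{2/\sqrt d}.$$

*Remark 1.* The case $V=0$ is stationary. The growth in $V$ uses changes of both $w_t^*$ and $P_t$. In the proof of Theorem 1 all queries have the same multiset of relevances, so the theorem also covers NDCG.

### 4.2 Searching for a Good Ranker

Fix an accuracy $\epsilon\le1/2$ and a utility $v$ with relevance $r$ and optimal ranker $u$. Repeating a duel and inverting $\sigma$ estimates a difference of utilities. For unbalanced discounts, Search$(\epsilon)$ compares every point of an $\epsilon$-net of $\mathbb S$ with one fixed ranker, to accuracy $\epsilon$, and returns the best point.

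For balanced discounts, we duel $w$ against $-w$. The ranker $-w$ reverses the list, so (2) gives

$$F(w):=v(w)-v(-w)=\beta\,\mathbb E\sum_{i<j}\operatorname{sgn}\langle w,x_i-x_j\rangle\,(r(x_i)-r(x_j))=\int\operatorname{sgn}\langle w,z\rangle\,d\nu(z).\tag{3}$$

Here each ordered pair with $r(x_i)>r(x_j)$ contributes mass $\beta(r(x_i)-r(x_j))$ to $\nu$ at the point $z=(x_i-x_j)/\|x_i-x_j\|$. Thus $\nu$ lives on $\{\langle u,z\rangle>0\}$ and has total mass $F(u)\le1$. Set

$$\gamma=(\epsilon/20)^4,\qquad k=\lceil128\sqrt d\,\ln(16\gamma^{-3})\rceil,\qquad \Lambda=4^k,\qquad\eta=\Lambda^{-9}.$$

We call a quantity *polynomial* if it is at most $\Lambda^C$ for an absolute constant $C$. Note that $\Lambda=\epsilon^{-O(\sqrt d)}$ and that $d,k,\gamma^{-3}\le2^k$.

Given the current ranker $w$, put $y=z/\langle w,z\rangle$. Let $\mu$ be the image under $z\mapsto y$ of the signed measure $e^{-\gamma^2\|y\|^2/2}\operatorname{sgn}\langle w,z\rangle\,d\nu(z)$, restricted to $\langle w,z\rangle\neq0$. Its negative part consists of pairs that $w$ misorders. A **witness** is a function $\psi\ge0$ with $\int\psi\,d\mu\le-\eta$. Algorithm 1 looks for a witness by random reweighting. Lemma 4 will show how to estimate its integrals from values of $F$.

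**Algorithm 1** Trial$(w)$

Set $h_0=1$. For $j=0,\dots,k$:

1. Estimate $\Sigma=\int h_j\,yy^\top d\mu$ by a symmetric $\hat\Sigma$, within $\eta$ in operator norm. If $\hat\Sigma$ has a unit eigenvector $e$ with eigenvalue at most $-2\eta$, return $\psi=h_j\langle e,y\rangle^2$.
2. Set $A=\hat\Sigma+3\eta I$, $Z=w^\top Aw$, $S=\frac{Z}{4d}A^{-1}$ and $\kappa(y)=e^{-y^\top Sy/2}$. For $\psi=h_j(\kappa-1+y^\top Sy/2)$, estimate $\int\psi\,d\mu$ within $\eta$. If the estimate is at most $-2\eta$, return $\psi$.
3. If $j=k$, fail. Otherwise draw $g\sim\mathcal N(0,I)$ and a uniform $\theta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and fail if $\|g\|>\Lambda^{12}$.
4. Set $h_{j+1}=h_j\phi$, where $\phi(y)=1+\frac12\cos(\langle g,S^{1/2}y\rangle+\theta)$.

Algorithm 2 follows a smoothed gradient, as DBGD does, and uses a witness when that gradient is small.

**Algorithm 2** Search$(\epsilon)$ for balanced discounts

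Start from each of the $2d$ signed coordinate vectors, and repeat the following a sufficiently large polynomial number of times.

1. Estimate $G=\sqrt{\pi/2}\;\mathbb E[gF(w+\gamma g)]$ within $\sqrt\gamma$, where $g\sim\mathcal N(0,I)$.
2. If the estimate has norm below $3\sqrt\gamma$, run Trial$(w)$. If the trial fails, go to the next iteration. If it returns $\psi$, redefine $G=\int\psi\,y\,d\mu$.
3. Estimate $G$ within $\eta/(2\sqrt d)$ and project the estimate onto $w^\perp$. Add $\rho=\eta/(2\sqrt d\Lambda^{24})$ times the result to $w$, and normalize.

Finally, estimate $F$ within $\epsilon$ at all visited rankers and return the best.

### 4.3 Adapting to Unknown Drift

Let $Q_\epsilon=\lceil\epsilon^{-C_0d_\lambda}\rceil$, where $C_0\ge1$ is the absolute constant of Lemma 6.

**Expert Algorithm.** Expert $i$ has accuracy $\epsilon=2^{-i}$ and works in cycles of $Q_\epsilon/\epsilon$ rounds. It spends the first $Q_\epsilon$ rounds of a cycle on Search$(\epsilon)$. In the remaining rounds it plays $(w,w)$, where $w$ is the returned ranker.

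**Meta Algorithm.** We divide time into blocks of length $\lceil\sqrt T\rceil$ and play arbitrarily in a final incomplete block. For each block, Exp3 [3] selects an expert $i\le\lceil\log_2T\rceil$, which starts afresh. One round of the block is drawn uniformly at random. If it is a search round, Exp3 receives loss 1. Otherwise we replace $(w,w)$ in that round by $(w_\circ,w)$, for a fixed ranker $w_\circ$, and Exp3 receives loss $\mathbb I\{w_\circ\succ w\}$.

**Theorem 3.** *There are an absolute constant $c_0>0$ and a constant $C_\sigma$, depending only on the link, such that the meta algorithm satisfies*

$$\mathbb E[\mathrm{DR}(T)]\le C_\sigma\,T\Big(\frac{1+V_T}{T}\Big)^{c_0/d_\lambda}$$

*in every environment of Section 3, without knowing $V_T$.*

*Remark 2.* Theorems 1–3 together give (1). The regret is sublinear whenever $V_T=o(T)$. We have not optimized $c_0$, so our bounds separate the two cases only for large $d$.

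## 5 Analysis

We prove the three theorems in order. In Sections 5.1 and 5.2, auxiliary symbols are local and constants may depend on $d,\lambda,\sigma$.

### 5.1 Proof of Theorem 1

We start with a standard reduction to testing.

**Lemma 1.** *There is $c_\sigma>0$ with the following property. Let $\alpha\in(0,1]$ and $c>0$. Suppose that for every integer $H\ge1$ there are $N$ stationary environments with utilities $v_a=c_a+v_0+\varepsilon b_a$, where the $c_a$ are constants, $v_0$ has range in an interval of length one, and $H\varepsilon^2\le c_\sigma N$. Suppose also that every ranker $w$ satisfies*

- *$\sum_ab_a(w)^2\le2$;*
- *$\operatorname{gap}_a(w)\ge cH^{-\alpha}$ for at least $3N/4$ indices $a$.*

*Then $R(T,V)=\Omega\big(T((1+V)/T)^\alpha\big)$.*

*Proof.* Run an algorithm for $H$ rounds. Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of the interaction under $v_a$ and $v_0$. Winning probabilities are bounded away from 0 and 1, so the chain rule gives

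$$\frac1N\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{C\varepsilon^2}N\sum_{t\le H}\mathbb E_0\sum_a\big(b_a(w_t)-b_a(w_t')\big)^2\le8Cc_\sigma,$$

where $C$ depends only on $\sigma$. For small $c_\sigma$, Pinsker's inequality bounds the average total variation distance by $1/4$. Hence, for uniform $a$, each round has $\operatorname{gap}_a(w_t)\ge cH^{-\alpha}$ with probability at least $1/2$.

Now take $J=1+\lfloor V/3\rfloor$ segments of length $H=\lfloor T/J\rfloor$. Draw $a$ independently for each segment, and keep the last environment in any leftover rounds. Each switch adds at most 3 to $V_T$. The preceding argument applies to each segment conditionally on its past. The regret is thus $\Omega(JH^{1-\alpha})$, and $J\ge(1+V)/4$. ∎

**Queries from triples.** Put $\bar\lambda_j=\lambda_{1+j}-\lambda_{n-j}$, so that $\bar\lambda_{n-1-j}=-\bar\lambda_j$. Since $\lambda$ is unbalanced, some $1\le j\le n-3$ has $\bar\lambda_0-\bar\lambda_1\ne\bar\lambda_j-\bar\lambda_{j+1}$. Let $(k_1,k_2,k_3)=(1,j,n-2-j)$ and define

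$$g(s)=\lambda_{1+\sum_{i:s_i=-1}k_i},\qquad s\in\{\pm1\}^3.$$

Pairing $s$ with $-s$ shows that the coefficient of $s_1s_2s_3$ in the multilinear expansion of $g$ is

$$\hat g=\tfrac18(\bar\lambda_0-\bar\lambda_{k_1}-\bar\lambda_{k_2}-\bar\lambda_{k_3})=\tfrac18(\bar\lambda_0-\bar\lambda_1-\bar\lambda_j+\bar\lambda_{j+1})\ne0.$$

This is our only use of unbalancedness.

Call a triple $(z_1,z_2,z_3)$ of nonzero vectors *admissible* for $w^*$ if $\langle w^*,z_i\rangle\ge\gamma\|z_i\|$ for all $i$, where $\gamma>0$ is chosen later. Its query consists of the document $0$ and $k_i$ copies of $-\gamma z_i/\langle w^*,z_i\rangle$ for each $i$. The first document has relevance $1/2$, and all others have relevance $(1-\gamma)/2$.

For a random admissible triple, write $s_i=\operatorname{sgn}\langle w,z_i\rangle$. These signs will be nonzero almost surely, and then

$$v(w)=\frac{1-\gamma}2+\frac\gamma2\,\mathbb E\,g(s).\tag{4}$$

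We call $\mathbb E\,g(s)$ the *score* of the random triple.

We may assume that $d=2m+1$ is odd. For even $d$, set the last feature to zero, so that a ranker acts as its normalized projection. The two rankers with zero projection tie all documents. They have the same utility in all our environments and a gap of order $\gamma$, so they meet the conditions of Lemma 1 with $b_a=0$.

The next lemma is the heart of the proof. It adds a term in an arbitrary direction $\xi$ to the score, while the rest of the score is almost independent of $\xi$. Fix a random vector $\chi$ with a smooth rotation-invariant density supported in the unit ball.

**Lemma 2.** *Let $\zeta=\zeta_0+r\chi$, where $r>0$ and $\zeta_0$ is a bounded random vector independent of $\chi$. For $w\in\mathbb S$, let $f_w$ be the density of $\langle\zeta,w\rangle$. Let $L\ge3$ be an integer and $0<\delta\le1$. For every $\xi$ in the unit ball there is a random triple whose score $\mathcal V_\xi$ satisfies*

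$$\mathcal V_\xi(w)=\mathcal V_0(w)-c_L\,\delta^2r^2f_w(0)^2\,\langle\xi,w\rangle|\langle\xi,w\rangle|+O(\delta^L)\qquad\text{for all }w\in\mathbb S.$$

*The constant $c_L>0$ and the implied constant depend only on $d,\lambda,L$. The three vectors are within distance $r$ of $\zeta_1$, $\zeta_2$ and $\zeta_1+\zeta_2$ respectively, where $\zeta_1,\zeta_2$ are independent copies of $\zeta$.*

*Proof.* Let $\tau$ be uniform on the triangle $D=\{\tau_1,\tau_2>0,\ \tau_1+\tau_2<1\}$. For a vector $p$ with $\|p\|\le\delta r$, set

$$z_1=\zeta_1+\tau_1p,\qquad z_2=\zeta_2+\tau_2p,\qquad z_3=z_1+z_2-p.$$

Write $y=\langle p,w\rangle$. On the event $E=\{s_1=s_2=-s_3\}$ we have $s_1=\operatorname{sgn}y$. Checking the sign patterns gives

$$s_1s_2s_3=s_1+s_2-s_3-4\operatorname{sgn}(y)\,\mathbb I_E,\qquad 4\,\mathbb I_E=1+s_1s_2-s_1s_3-s_2s_3.$$

Hence, for fixed $p$, the score equals

$$G_w(y)-4\hat g\operatorname{sgn}(y)J_w(y),\qquad J_w(y)=\Pr(E),\tag{5}$$

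where $G_w$ and $J_w$ are expectations of fixed polynomials of degree at most two in $s$.

We claim that both functions are smooth, with $l$-th derivatives $O(r^{-l})$. Let $X=(\langle\zeta_1,w\rangle,\langle\zeta_2,w\rangle)$. Given $\tau$, any product of at most two signs is a fixed bounded function of $X+ye$, where $e$ is one of $\tau$, $\tau-(1,0)$ and $\tau-(0,1)$. We can therefore differentiate the density of $X$ instead of the signs. The claim follows from $\|f_w^{(l)}\|_{L^1}=O(r^{-l})$.

Moreover, $E$ is the event $X+y\tau\in yD$. With an independent copy $\tau'$ of $\tau$, this gives

$$J_w(y)=\frac{y^2}2\,\mathbb E\big[f_w(y(\tau_1'-\tau_1))\,f_w(y(\tau_2'-\tau_2))\big].$$

Since $\tau'-\tau$ is symmetric, $J_w$ is even. Its Taylor expansion starts with $\frac12f_w(0)^2y^2$.

It remains to randomize $p$ so that only this term depends on $\xi$. Choose a polynomial $o$ with $\int_0^1t^lo(t)\,dt=\mathbb I\{l=2\}$ for $0\le l\le L$. For a small $c>0$, let $t$ have density $\frac12(1+c\operatorname{sgn}(t)\,o(|t|))$ on $[-1,1]$. Its odd moments up to order $L$ vanish, and $\mathbb E[\operatorname{sgn}(t)t^l]=c\,\mathbb I\{l=2\}$ for even $l\le L$.

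Let $\mathcal U$ be the uniform law on the unit ball. Let $Q_\xi$ be the polynomial of degree at most $L$ such that $\int\varphi Q_\xi\,d\mathcal U=\mathbb E\varphi(t\xi)$ for all polynomials $\varphi$ of degree at most $L$. It is even, has integral one, and is bounded on the ball uniformly in $\xi$. So for a small $c'>0$ we may draw $P$ from the probability law

$$(1-c'Q_\xi)\,\mathcal U+c'\,\mathrm{Law}(t\xi).$$

The moments of $P$ up to order $L$ are those of $\mathcal U$, whatever $\xi$ is. The first summand is symmetric, so for even $2\le l\le L$,

$$\mathbb E\big[\operatorname{sgn}\langle P,w\rangle\,\langle P,w\rangle^l\big]=cc'\,\mathbb I\{l=2\}\,\langle\xi,w\rangle|\langle\xi,w\rangle|.$$

Put $p=\delta rP$, and replace $G_w$ and $J_w$ in (5) by their Taylor polynomials of degree $L-1$. The error is $O(\delta^L)$. Taking expectations proves the lemma with $c_L=2|\hat g|cc'$, after replacing $\xi$ by $-\xi$ if $\hat g<0$. ∎

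Next we split the score of a random pair of documents into a peak and terms that Lemma 2 can cancel. Write $Y=(y_0,y)\in\mathbb R\times\mathbb R^{2m}$ and $e_0=(1,0)$. For distinct $i,j\in\{1,\dots,2m\}$, define the symmetric open cones

$$O_0=\{\|y\|_\infty<8|y_0|\},\qquad O_{ij}=\Big\{|y_i|>\tfrac12\|Y\|_\infty,\ \ \tfrac1{8d}<-y_j/y_i<2\Big\}.$$

**Lemma 3.** *There are a random vector $\theta$ with a density on $[1,2]\times[-2,2]^{2m}$, probability laws $\varpi_{ij}$ on $\mathbb S$, and a constant $W>0$, all depending only on $d$, such that for $Y\ne0$,*

$$\mathbb E\operatorname{sgn}\langle\theta,Y\rangle=b(Y)+\sum_{i\ne j}S_{ij}(Y),\qquad y_i^2S_{ij}(Y)=W\,\mathbb E_{\xi\sim\varpi_{ij}}\big[\langle\xi,Y\rangle|\langle\xi,Y\rangle|\big].$$

*Here $b$ and $S_{ij}$ are invariant under positive scaling and vanish outside $O_0$ and $O_{ij}$ respectively. Also $|b|\le1$ and $b(e_0)=1$.*

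*Proof.* Draw $(\theta_0,\theta')$ from a smooth density supported in $[1,2]^d$, and let $\theta=(\theta_0,\pm\theta')$ with a fair sign. The function $S(Y)=\mathbb E\operatorname{sgn}\langle\theta,Y\rangle$ is odd and smooth on $\mathbb S$, and $S(e_0)=1$. By averaging over the sign, every $Y$ in its support satisfies $|\langle\theta',y\rangle|\le2|y_0|$ for some $\theta'\in[1,2]^{2m}$.

Suppose that such a $Y$ is outside $O_0$. Choose $i\ge1$ with $|y_i|=\|Y\|_\infty$, and assume $y_i>0$ by symmetry. Then $\sum_{j\ne i}\theta_j'y_j\le-3y_i/4$, so some $j$ has $y_j\le-3y_i/(8d)$. Thus $Y\in O_{ij}$, and the cones cover the support of $S$. Multiplying $S$ by a smooth even partition of unity subordinate to this cover defines $b$ and $S_{ij}$. We have $b(e_0)=1$ because $e_0$ lies in no $O_{ij}$.

By the Funk–Hecke theorem [10], the operator on $\mathbb S$ with kernel $\langle\xi,Y\rangle|\langle\xi,Y\rangle|$ multiplies spherical harmonics of degree $l$ by a dimensional constant times

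$$\int_{-1}^1t|t|\,P_l(t)(1-t^2)^{(d-3)/2}dt,$$

where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. This is positive for $l=1$. For odd $l\ge3$, Rodrigues' formula and integration by parts show that its absolute value is

$$c_d\,\frac{\Gamma(l/2-1)}{\Gamma((l+d)/2+1)}$$

with $c_d>0$. These multipliers are nonzero and decay polynomially, whereas the harmonic components of a smooth function decay faster than any power of $l$. So the smooth odd function $y_i^2S_{ij}$ is the image of a bounded function.

Constants are mapped to zero. By adding constants, we make all these preimages positive, with a common integral $W$. Homogeneity extends the identity from $\mathbb S$ to all $Y\ne0$. ∎

We can now build the environments.

**The candidates.** Let $M$ be a large integer. For $a\in\{1,\dots,M\}^m$, set

$$u_a=\Big(1,\frac{a_1}M,\frac{a_1^2}{M^2},\dots,\frac{a_m}M,\frac{a_m^2}{M^2}\Big),\qquad w_a^*=\frac{u_a}{\|u_a\|}.$$

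Let $\mathcal Q$ consist of the vectors $q_{i,j}$, for $1\le i\le m$ and $0\le j\le M$, given by

$$\langle q_{i,j},w\rangle=w_{2i}-\frac{2j+1}Mw_{2i-1}+\frac{j(j+1)}{M^2}w_0.$$

Then $\langle q_{i,j},u_a\rangle=(a_i-j)(a_i-j-1)/M^2\ge0$. There are $M^m$ candidates but only $O(M)$ vectors in $\mathcal Q$.

Define $Y=A_aw$ by

$$y_0=\frac{w_0}{16M^2},\qquad y_{2i-1}=\langle q_{i,a_i-1},w\rangle,\qquad y_{2i}=\langle q_{i,a_i},w\rangle.$$

We have $A_au_a=e_0/(16M^2)$ and

$$y_{2i-1}-y_{2i}=2M^{-2}(Mw_{2i-1}-a_iw_0).\tag{6}$$

Solving successively for $w_0$, $w_{2i-1}$ and $w_{2i}$ gives $\|A_a^{-1}\|=O(M^2)$. Also $\|A_a\|\le C_1$ for a constant $C_1$.

If $b(A_aw)\neq0$, then (6) gives $|Mw_{2i-1}/w_0-a_i|<1/2$ for all $i$. Hence **each $w$ has $b(A_aw)\ne0$ for at most one $a$.**

**The background.** Set $r=c_1M^{-2}$ for a small constant $c_1$, and let $\delta=M^{-1/2}$ and $L=2m+20$. For every $(q,q')\in\mathcal Q^2$, apply Lemma 2 with

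$$\zeta_0=q'+tq+3dr\,e_0,\qquad t\text{ uniform on }[0,3].$$

Since $\|u_a\|\le\sqrt d$, every vector $z$ of the resulting triples has $\langle z,u_a\rangle\ge3dr-2\sqrt d\,r\ge r$ and bounded norm. These triples are therefore admissible for *every* $w_a^*$ if $\gamma=c_2M^{-2}$ with $c_2$ small. In particular, the score $\mathcal V_0^{q,q'}$ does not depend on $a$, and it attains its maximum $\lambda_1$ at every $w_a^*$.

Now fix $a$. Suppose that $q$ and $q'$ are rows $i$ and $j$ of $A_a$, for distinct $i,j\ge1$. For this pair use $\xi=A_a^\top\xi'/C_1$ with $\xi'\sim\varpi_{ij}$. For all other pairs use $\xi=0$.

Let $w\in\mathbb S$ and $Y=A_aw$. If $Y\in O_{ij}$, then $|y_i|=\Omega(M^{-2})$, so for small $c_1$,

$$\langle\zeta,w\rangle=y_i\,(t+y_j/y_i+e),\qquad|e|\le\frac1{16d},$$

with $e$ independent of $t$. The root in $t$ lies strictly inside $(0,3)$, and hence $f_w(0)=1/(3|y_i|)$. If $Y\notin O_{ij}$, then $\mathbb E[\langle\xi,w\rangle|\langle\xi,w\rangle|]=0$ by Lemma 3. In both cases, Lemmas 2 and 3 show that the score for this pair is

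$$\mathcal V_0^{q,q'}(w)-h\,S_{ij}(A_aw)+O(M^{-m-10}),\qquad h=\frac{c_L\delta^2r^2}{9C_1^2W}=\Theta(M^{-5}).\tag{7}$$

**The peak.** The triple $z_1=z_2=z_3=A_a^\top\theta$ has bounded norm and satisfies $\langle z_i,u_a\rangle\ge1/(16M^2)$. So it is admissible for $w_a^*$ when $c_2$ is small. Its score is

$$\frac{\lambda_1+\lambda_n}2+\frac{\lambda_1-\lambda_n}2\Big(b(A_aw)+\sum_{i\ne j}S_{ij}(A_aw)\Big).\tag{8}$$

The query distribution of environment $a$ mixes the $|\mathcal Q|^2$ background triples, each with weight 1, and the peak triple, with weight $2h/(\lambda_1-\lambda_n)$. The total weight is $\Theta(M^2)$ and does not depend on $a$. The terms $S_{ij}$ in (7) and (8) cancel, so (4) gives

$$v_a=v_0+\varepsilon b_a,\qquad\varepsilon=\Theta(M^{-9}),\qquad b_a(w)=b(A_aw)+O(M^{-m-1}).$$

Here $v_0$ takes values in $[0,1]$, does not depend on $a$, and is maximized at every $w_a^*$.

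For large $M$, every $w$ therefore has $\sum_ab_a(w)^2\le2$, and $\operatorname{gap}_a(w)\ge\varepsilon/2$ for all but at most one $a$. Given $H$, choose $M=\lceil CH^{1/(m+18)}\rceil$ with $C$ large, so that $H\varepsilon^2\le c_\sigma M^m$. Lemma 1 applies with $\alpha=9/(m+18)$. For either parity of the original dimension, $\alpha\le18/(d+34)$. ∎

### 5.2 Proof of Theorem 2

Let $p=\lfloor\sqrt d\rfloor\ge4$, and identify $\mathbb R^{p\times p}$ with a subspace of $\mathbb R^d$. Put $B(s)=\mathbb E\cos(\omega s)$ with $\omega$ uniform on $[1/8,1/2]$. This even function decreases strictly on $[0,2\pi]$. Beyond that interval, $|B(s)|\le8/(3\pi)<7/8\le B(1)$. Hence

$$\varrho(s)=\frac{B(1)-B(s)}{s^2-1}$$

is nonnegative and $O(1/(1+s^2))$.

Let $0<\gamma<1$. For a unit vector $a\in\mathbb R^p$, set $w_a^*=aa^\top$ and $B_a(x)=B(\langle a,x\rangle/\gamma)$. A point $x\in\mathbb R^p$ defines the query with $n-1$ zero documents and the document

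$$z(x)=\frac{xx^\top-\gamma^2I}{p+\|x\|^2}.$$

In environment $a$, the point $x$ has density $c\gamma^{-1}(p+\|x\|^2)\varrho(\langle a,x\rangle/\gamma)$ with respect to the standard Gaussian law. For a small constant $c$ the total mass is at most one, and we give the remaining mass to the all-zero query. The density times $\langle w_a^*,z(x)\rangle$ equals $c\gamma(B(1)-B_a(x))$.

The expected discount of $z(x)$ under $w$ is $\lambda_1-(\lambda_1-\lambda_n)\psi_w(x)$, for a function $\psi_w$ with values in $[0,1]$. With Gaussian expectations,

$$v_a(w)=c_a-\varepsilon B(1)\,\mathbb E\psi_w+\varepsilon b_a(w),\qquad b_a(w)=\mathbb E[\psi_wB_a],\qquad\varepsilon=\tfrac12c\gamma(\lambda_1-\lambda_n).$$

At $w_a^*$ we have $\psi_w=\mathbb I\{|\langle a,x\rangle|<\gamma\}$ almost everywhere. It follows that $\operatorname{gap}_a(w)\ge\varepsilon(c'\gamma-b_a(w))$ for a constant $c'>0$.

For small $\delta$, take $N=\lceil\delta^{-(p-1)}\rceil$ unit vectors such that $\|a\pm a'\|\ge\delta/2$ for distinct $a,a'$. They are obtained by lifting a $\delta/2$-separated subset of the ball of radius $1/2$ in $\mathbb R^{p-1}$ to a hemisphere. Set $\gamma=\delta/\sqrt{512\ln N}$. Since $\|\omega a\pm\omega'a'\|^2\ge\omega\omega'\|a\pm a'\|^2\ge\delta^2/256$, we have

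$$0\le\mathbb E[B_aB_{a'}]=\frac12\sum_\pm\mathbb E_{\omega,\omega'}\,e^{-\|\omega a\pm\omega'a'\|^2/(2\gamma^2)}\le\frac1N.$$

So the Gram matrix of the $B_a$ has norm at most 2, which gives $\sum_ab_a(w)^2\le2$. Only $O(\gamma^{-2})$ indices can then have $b_a(w)>c'\gamma/2$. This number is below $N/4$ for small $\delta$, because $p\ge4$. All other indices have gap $\Omega(\gamma^2)$.

Choose $\delta=c''H^{-1/(p+1)}$ with $c''$ small. Then $H\varepsilon^2\le c_\sigma N$. Since $p+1>\sqrt d$, we also have $\gamma^2=\Omega(H^{-2/\sqrt d})$. Lemma 1 completes the proof. ∎

### 5.3 Proof of Theorem 3

We return to the notation of Section 4.2 and first consider balanced discounts. Write $M(y)=\langle u,y\rangle$ and $M_-=\max(-M,0)$. By construction, on the support of $\mu$,

$$\langle w,y\rangle=1,\qquad M\,d\mu=|M|\,d|\mu|.\tag{9}$$

The Gaussian factor gives $\int\|y\|^2d|\mu|\le\gamma^{-2}$, and $\int\|y\|^ld|\mu|=O(\gamma^{-l})$ for $l\le5$.

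**Lemma 4.** *Each integral used by Algorithms 1 and 2 can be estimated, with any prescribed inverse-polynomial error and failure probability, from polynomially many values of $F$ of inverse-polynomial accuracy.*

*Proof.* The smoothed gradient is estimated by sampling. Every entry of the other integrands is a sum of at most two terms $h_j(y)q(y)e^{-y^\top S'y/2}$, where $S'\succeq0$ and $q$ has degree at most three. Since $A\succeq\eta I$ and $Z\le2\Lambda$, we have $\|S\|\le\Lambda^{10}$. Thus the coefficients of $q$ and the frequencies in $h_j$ are polynomial.

Replace each coordinate $y_l$ in $q$ by $\sin(\delta y_l)/\delta$. This changes each monomial by at most $\delta^2\|y\|^5$, which is negligible for a suitable inverse-polynomial $\delta$. Expanding the products leaves polynomially many terms $e^{-y^\top S'y/2}\sin\langle\xi,y\rangle$, with polynomial coefficients and frequencies. Phases can be absorbed into $\xi$ because $\langle w,y\rangle=1$.

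Let $R$ be a positive multiple of $\pi$. Then

$$\frac12\int_{-R}^R\cos(s)\operatorname{sgn}(t-s)\,ds=\sin(t)\,\mathbb I\{|t|\le R\}.$$

Take $\zeta\sim\mathcal N(\xi,S'+\gamma^2I)$ and $t=\langle\zeta,y\rangle$. By (3),

$$\frac12\,\mathbb E\int_{-R}^R\cos(s)F(\zeta-sw)\,ds=\int\operatorname{sgn}\langle w,z\rangle\;\mathbb E\big[\sin(t)\,\mathbb I\{|t|\le R\}\big]\,d\nu(z).\tag{10}$$

Points with $\langle w,z\rangle=0$ contribute zero. Without the indicator, the right side is the desired integral $\int e^{-y^\top S'y/2}\sin\langle\xi,y\rangle\,d\mu$.

The variable $t$ is Gaussian, with mean $\langle\xi,y\rangle$ and standard deviation at least $\gamma\|y\|$. Its density $f$ therefore satisfies $|t|f(t)\le(1+\|\xi\|/\gamma)/2$. By integration by parts and unimodality, each omitted tail contributes at most $2\sup_{|t|\ge R}f(t)$. So the indicator changes (10) by at most $2(1+\|\xi\|/\gamma)/R$. Take $R$ polynomial and estimate the left side by sampling. ∎

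**Lemma 5.** *Suppose that $\int M_-\,d|\mu|\ge\gamma$ and that the estimates, which may depend arbitrarily on the past, always have the stated accuracy. Then Trial$(w)$ returns a witness with probability at least $\Lambda^{-20}$.*

*Proof.* Any returned function is a witness. We ignore the cutoff on $\|g\|$, which changes the probability by at most $kd\Lambda^{-24}\le\Lambda^{-22}$.

Suppose that stage $j$ passes both tests. Put $U=u^\top Au$ and $N=\int h_jM_-\,d|\mu|$. Since $2^{-k}\le h_j\le2^k$, we have $N\ge1/\Lambda$ and $\int h_j\|y\|^2d|\mu|\le\Lambda$. Also $\Sigma\preceq A\preceq\Sigma+4\eta I$, and (9) gives $u^\top\Sigma w\ge N$. Consequently

$$\sqrt{ZU}\ge u^\top Aw\ge N/2,\qquad\Lambda^{-4}\le Z,U\le2\Lambda.$$

Define the potential $\Phi_j=\sqrt{ZU}/N\in[1/2,\,2\Lambda^2]$. Set $\Phi_j=0$ if the trial has returned by stage $j$. Define also the linear functionals

$$\mathsf Z(f)=\frac1Z\int fh_j\,d\mu,\qquad\mathsf U(f)=\frac1U\int fh_jM^2d\mu,\qquad\mathsf N(f)=\frac1N\int fh_jM_-\,d|\mu|.$$

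Then $\mathsf Z(1),\mathsf U(1)\le1=\mathsf N(1)$, and $\mathsf N(\phi)\in[1/2,3/2]$. Passing the second test gives

$$\mathsf Z(\kappa)\ge1-\frac{\operatorname{tr}(S\Sigma)}{2Z}-\frac{7\eta}Z\ge1-\frac18-\frac{7\eta}Z\ge\frac34.$$

*One step.* We claim that there are $a\in[8/9,9/8]$ and a density $L(g,\theta)$, with $\mathbb EL=1$ and $\mathbb EL^2\le2\pi$, such that $D=\frac12(a\mathsf Z(\phi)+\mathsf U(\phi)/a)$ satisfies

$$\mathbb E[LD]\le\Big(1-\frac1{128\sqrt d}\Big)\,\mathbb E[L\,\mathsf N(\phi)].\tag{11}$$

Suppose first that $\mathsf U(\kappa)\ge1/4$. Take $a=1$, the unit vector $e=A^{1/2}u/\sqrt U$, and

$$L=4\sqrt{\pi/2}\;|\langle g,e\rangle|\;\mathbb I\{\sin\theta=\operatorname{sgn}\langle g,e\rangle\}.$$

Gaussian integration by parts gives $\mathbb E[L\phi]=1-f$ with $f=\sqrt{\pi Z/(32dU)}\,M\kappa$. Clearly $\mathsf N(f)\le0$. By (9) and the AM–GM inequality,

$$\frac{\mathsf Z(f)+\mathsf U(f)}2=\sqrt{\frac{\pi Z}{32dU}}\int\frac12\Big(\frac1Z+\frac{M^2}U\Big)|M|\kappa h_j\,d|\mu|\ge\sqrt{\frac\pi{32d}}\;\mathsf U(\kappa)\ge\frac1{128\sqrt d}.$$

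This proves (11) in the first case.

Suppose next that $\mathsf U(\kappa)<1/4$. Consider $L_\pm=4\,\mathbb I\{\cos\theta=\pm1\}$, with $a_+=8/9$ and $a_-=9/8$. Then $\mathbb E[L_\pm\phi]=1\pm\kappa/2$, so the two values of $\mathbb E[L\,\mathsf N(\phi)]$ sum to 2. The two values of $\mathbb E[LD]$ sum to

$$\frac{145}{144}\big(\mathsf Z(1)+\mathsf U(1)\big)-\frac{17}{288}\big(\mathsf Z(\kappa)-\mathsf U(\kappa)\big)\le2-\frac1{64}.$$

So one of the two choices satisfies (11).

*Iteration.* If stage $j+1$ also passes both tests, its quantities satisfy $Z'\le Z\mathsf Z(\phi)+4\eta$, $U'\le U\mathsf U(\phi)+4\eta$ and $N'=N\mathsf N(\phi)$. We always have $|D|\le2\Lambda^5$. By AM–GM, it follows that in all cases

$$\mathsf N(\phi)\,\Phi_{j+1}\le\Phi_j\big(D+5\eta\Lambda^4+2\Lambda^5\,\mathbb I\{\text{return at stage }j+1\}\big).$$

Let $\mathbb P'$ be the law of the trial in which each $(g,\theta)$ is drawn with density $L\,\mathsf N(\phi)/\mathbb E[L\,\mathsf N(\phi)]\le3L$. By (11),

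$$\mathbb E'\Phi_{j+1}\le\Big(1-\frac1{128\sqrt d}\Big)\mathbb E'\Phi_j+20\eta\Lambda^6+8\Lambda^7\,\mathbb P'(\text{return at stage }j+1).$$

Let $p'$ be the probability of returning under $\mathbb P'$. Since $\Phi_0\le2\gamma^{-3}$, our choice of $k$ and $\eta$ gives

$$\frac{1-p'}2\le\mathbb E'\Phi_k\le\frac14+8\Lambda^7p'.$$

Hence $p'\ge\Lambda^{-8}$. The likelihood ratio of $\mathbb P'$ has second moment at most $(18\pi)^k\le\Lambda^3$. By Cauchy–Schwarz, the actual probability of returning is at least $p'^2/\Lambda^3\ge\Lambda^{-19}$. ∎

We now analyze the search for both kinds of discounts. From here on, implied constants depend only on $\sigma$.

**Lemma 6.** *There is an absolute constant $C_0$ such that Search$(\epsilon)$ can be run with $Q_\epsilon$ duels and has the following guarantee. If the utilities of these rounds are uniformly within $1/Q_\epsilon$ of $v$, its output has expected gap $O(\epsilon)$ under $v$.*

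*Proof.* We may assume that $\sigma$ on $[-1,1]$ and its inverse are $(1/\epsilon)$-Lipschitz, since otherwise every ranker has gap $O(\epsilon)$. By Hoeffding's inequality, $O(\epsilon^{-2}\tau^{-2}\ln(1/\delta))$ duels estimate a utility difference within $\tau+2\epsilon^{-2}/Q_\epsilon$, with probability $1-\delta$. It thus suffices to show that $\epsilon^{-Cd_\lambda}$ values of accuracy $\epsilon^{Cd_\lambda}$ are enough, for an absolute $C$.

We make all estimates accurate except with total probability $\epsilon$. It is then enough to analyze the coupled run in which inaccurate estimates are replaced by exact values.

*Unbalanced discounts.* Let $X(w)=\mathbb E\sum_l\lambda_lx_{\pi_w(l)}$. Since $\langle w,X(u)-X(w)\rangle\le0$,

$$\operatorname{gap}(w)\le\tfrac12\langle u-w,X(u)-X(w)\rangle\le\|u-w\|.$$

A net of at most $(3/\epsilon)^d$ points therefore suffices.

*Balanced discounts.* Summing (2) over the first half of the list gives $\beta\lfloor n^2/4\rfloor\le1$, so $\beta\binom n2\le2$. Each pair in (3) has $r(x_i)-r(x_j)\le\langle u,z\rangle$, and hence $\int\langle u,z\rangle^{-1}d\nu\le2$. By Cauchy–Schwarz, every function $0\le\omega\le1$ satisfies

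$$\Big(\int\omega\,d\nu\Big)^2\le2\int\omega\,\langle u,z\rangle\,d\nu.\tag{12}$$

One of the starting points has $\langle w,u\rangle\ge1/\sqrt d$, and we follow that run. We claim that, while this inequality holds, every update uses a vector $G$ with

$$\langle G,u\rangle-\langle G,w\rangle\langle w,u\rangle\ge\eta/\sqrt d.\tag{13}$$

For a witness, (9) gives $\langle G,u\rangle\ge0$ and $\langle G,w\rangle\le-\eta$, which proves (13). The smoothed gradient equals $G=\int z\,\omega\,d\nu$ with $\omega=e^{-\langle w,z\rangle^2/(2\gamma^2)}$, so $|\langle G,w\rangle|\le\gamma$. When it is used, $\int\omega\,d\nu\ge\|G\|\ge2\sqrt\gamma$. Then (12) gives $\langle G,u\rangle\ge2\gamma$, and (13) holds again.

The estimate of $G$ has norm at most $\Lambda^{12}$. With $x=\rho^2\Lambda^{24}=\rho\eta/(2\sqrt d)$, the updated ranker $w'$ satisfies

$$\langle w',u\rangle\ge\frac{\langle w,u\rangle+x}{1+x/2}\ge\langle w,u\rangle+\frac x3.$$

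Thus $\langle w,u\rangle\ge1/\sqrt d$ persists, and there are at most $3/x$ updates, a polynomial number.

Now suppose that $F(u)-F(w)>\epsilon$ and that the gradient is not used. Then its norm is at most $4\sqrt\gamma$, so (12) gives

$$\nu\{|\langle w,z\rangle|\le\gamma\}\le\sqrt{8e}\,\gamma^{1/4}\le\epsilon/4.$$

Since $F(u)-F(w)\le2\nu\{\langle w,z\rangle\le0\}$, the set $\{\langle w,z\rangle<-\gamma\}$ has mass at least $\epsilon/4$. On this set, $\|y\|\le1/\gamma$ and $M_-\ge\langle u,z\rangle$. Applying (12) once more,

$$\int M_-\,d|\mu|\ge e^{-1/2}\epsilon^2/32\ge\gamma.$$

By Lemma 5, every iteration with $F(u)-F(w)>\epsilon$ makes an update with conditional probability at least $\Lambda^{-20}$. The expected time to reach $F(u)-F(w)\le\epsilon$ is therefore polynomial. By Markov's inequality, polynomially many iterations reach it with probability $1-\epsilon$. The output then has $F(u)-F(w)\le3\epsilon$. Finally, $\operatorname{gap}(w)\le F(u)-F(w)$ because $-u$ minimizes $v$. Lemma 4 bounds the number and accuracy of the values used. ∎

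It remains to analyze the meta algorithm, and we may assume $T\ge4$. Charge an expert 1 for a search round and $\operatorname{gap}_t(w)$ for any other round. Consider a block $I$ with internal drift $V_I$. The drift bounds the uniform change of the utility, and at most $Q_\epsilon V_I$ cycles have drift above $1/Q_\epsilon$. Lemma 6 applies to the other cycles. The expected charge in the block is thus

$$O\big(\epsilon|I|+Q_\epsilon^3(1+V_I)\big).$$

Let $o_t=\sigma(v_t(w_\circ)-v_t(w_t^*))\le1/2$. If round $t$ is the sampled round, the expected loss minus $o_t$ is within constant factors of the charge for that round. The offset $o_t$ does not depend on the expert. Since the experts restart in each block, all their losses can be regarded as drawn in advance.

On $K$ rounds with $N$ arms and losses in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{KN\ln N}$ [3]. The replaced duels and the incomplete block cost $O(\sqrt T)$. Hence, for the accuracy $\epsilon$ of every expert,

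$$\mathbb E[\mathrm{DR}(T)]=O\big(\epsilon T+\epsilon^{-3C_0d_\lambda}(\sqrt T+V_T)+T^{3/4}\ln T\big).$$

Put $s=(1+V_T)/T$ and $\epsilon_0=s^{1/(8C_0d_\lambda)}$. If $\epsilon_0>1/2$, the theorem is trivial. Otherwise some expert has $\epsilon\in[\epsilon_0,2\epsilon_0)$. Since $\sqrt T+V_T\le2T\sqrt s$ and $s\ge1/T$, the last two terms are $O(Ts^{1/8})=O(T\epsilon_0)$. This proves the theorem with $c_0=1/(8C_0)$. ∎

## 6 Conclusion and Future Work

We have classified position-discounted metrics by the regret of learning linear rankers from duels, under linear relevance and an unknown query distribution. Balanced discounts allow regret $T^{1-\Theta(1/\sqrt d)}$. All other discounts, including DCG on four documents, force regret $T^{1-\Theta(1/d)}$. The same dichotomy holds under drift. A worst-case rate for DCG whose exponent stays away from one as $d$ grows therefore requires either richer feedback or assumptions on the queries.

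The constants in the exponents remain open, as does the dependence of the lower-bound prefactors on $d$. We also do not know the optimal dependence on the path length when the query distribution is fixed, or whether the rate for balanced discounts can be attained with an unknown link.
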